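\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\FH}{\mathcal{FH}}
\newcommand{\dG}{\delta_{\mathcal{N}}}
\newcommand{\dK}{\delta_{\mathcal{FH}}^{(K)}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Flipped Huber noise in high dimensions: A dimension-free necessary and sufficient condition for differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy for a vector query is commonly obtained by perturbing its coordinates independently. The flipped Huber mechanism of Muthukrishnan and Kalyani does this with noise that has a Laplace centre and Gaussian tails. Its known closed-form guarantee in $K$ dimensions is only sufficient, and it deteriorates as $K$ grows. We show that, in every dimension and for all parameters, the privacy profile of this mechanism is at most $2e^2/9<1.643$ times that of Gaussian noise with the same Fisher information. Beyond an absolute threshold, the factor is exactly one. A lower bound matches the Gaussian profile up to a relative error of order $K^{-1/2}$. Hence, for all small $\delta$, a single closed-form inequality is necessary and sufficient for $(\epsilon,\delta)$-differential privacy to hold in all dimensions at a given $\ell_2$-sensitivity. We also strictly sharpen the earlier dimension-dependent condition and find the optimal dimension-free concentrated privacy parameter.
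\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ifferential} privacy (DP) limits how much the distribution of a published answer can depend on one record \cite{dwork06}. For numerical queries, the limit is usually enforced by adding noise. The accuracy of the answer then depends on two things: the noise distribution, and the condition used to calibrate it to the privacy parameters $\epsilon$ and $\delta$. Any slack in that condition turns into unnecessary noise.

Muthukrishnan and Kalyani \cite{mk} introduced flipped Huber noise and found its exact privacy profile in one dimension. In $K$ dimensions, they considered an exact closed-form condition intractable and gave a sufficient one \cite[Theorem 8]{mk}. In this article, we sharpen that condition, remove its dependence on the dimension, and show that the resulting condition is also necessary when $\delta$ is small.

\subsection{Prior works}
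Exact conditions are known for Gaussian noise in any dimension \cite{balle} and for symmetric log-concave noise in one dimension \cite{vinterbo}. For other product noises, the profile at a given shift vector can be computed numerically \cite{osgt,mk,zhang}, but this does not locate the worst shift in an $\ell_2$ ball. Laplace noise has been calibrated to $\ell_2$-sensitivity through composition theorems \cite{bun,andersson} and through majorization of moment bounds \cite{lap2}. These methods give sufficient conditions only.

Gaussian behaviour is known to emerge in limits of many compositions \cite{gdp} or many dimensions \cite{dsz}, and Gaussian noise is asymptotically optimal in the latter limit for small $\delta$ \cite{wei}. The closest of these results is the central limit theorem of Dong, Su and Zhang \cite{dsz}, which identifies the Fisher information as the limiting privacy parameter. It is asymptotic and excludes a set of directions, so, as its authors point out, it is not a privacy guarantee.

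Our analysis also builds on comparison inequalities for a weighted sum $S$ of random signs with unit variance and a standard normal variable $Z$. The third-moment comparison of Eaton \cite{eaton} and the conversion technique of Pinelis \cite{pinelis} give $\E[S-x]_+\le\frac{2e^2}{9}\E[Z-x]_+$. Yu \cite[Theorem 4]{yu} recently proved that the factor can be dropped for all large $x$. We need both inequalities for flipped Huber scores, of which random signs are a limiting case.

\subsection{Motivation}
Fix the ratio $b=\alpha/\gamma>0$ of the transition and scale parameters of the noise. For large $K$, the condition of \cite{mk} forces $\gamma\ge b\sqrt K\Delta_2/(2\epsilon)$, where $\Delta_2$ is the $\ell_2$-sensitivity (see Section \ref{sec:known}). The certified variance per coordinate thus grows at least linearly in $K$, whereas that of Gaussian noise does not grow at all. The reason is that every coordinate is charged for the largest possible deviation of its privacy loss from the Gaussian one. We work instead with the score of the noise, whose coordinates are centred and therefore largely cancel.

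\subsection{Contributions}
Let $\mu=\Delta_2\sqrt{\mathcal I_{\FH}}$, where $\mathcal I_{\FH}$ is the Fisher information of the noise, and let $Q$ be the standard normal survival function. We prove that there is an absolute constant $\delta_0>0$ with the following property. For $\delta\le\delta_0\min(\epsilon,1)$, the mechanism is $(\epsilon,\delta)$-DP for all queries of $\ell_2$-sensitivity at most $\Delta_2$, in all dimensions, \emph{if and only if}
\begin{equation}\label{eq:main}
Q\!\left(\frac{\epsilon}{\mu}-\frac{\mu}{2}\right)-e^{\epsilon}Q\!\left(\frac{\epsilon}{\mu}+\frac{\mu}{2}\right)\le\delta .
\end{equation}
We do not compute $\delta_0$. For arbitrary $(\epsilon,\delta)$, however, \eqref{eq:main} remains necessary, and it is sufficient once $\delta$ is replaced by $\delta/1.643$. Our main result, Theorem \ref{thm:main}, also gives a lower bound at finite $K$ and a dimension-dependent condition that strictly improves on \cite[Theorem 8]{mk}.

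The main difficulty is to make the threshold independent of $b$. As $b\to0$, the margin by which the score is lighter than a Gaussian vanishes, so every error term must vanish equally fast. We achieve this through an identity in which the margin and the error are both linear in one non-negative function.

\subsection{Basic notations}
We write $a\wedge a'$ and $a\vee a'$ for the minimum and maximum, and $[a]_+=a\vee0$. The relation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The variable $Z$ is standard normal with density $\phi$, and
\begin{equation}\label{eq:Psi}
\Psi_k(x)=\frac{\E[Z-x]_+^k}{k!}=\phi(x)\int_0^\infty\frac{s^k}{k!}e^{-sx-s^2/2}\dd s .
\end{equation}
Each $\Psi_k$ is log-concave. The ratio $\Psi_k/\phi$ is decreasing and is asymptotic to $x^{-k-1}$ as $x\to\infty$.

\subsection{Organization of the paper}
Section \ref{sec:bg} fixes the setting, and Section \ref{sec:score} studies the score of one coordinate. Section \ref{sec:theory} proves the main theorem, with one estimate deferred to the Appendix. Section \ref{sec:app} treats composition and discusses the scope of the results, and Section \ref{sec:conc} concludes.

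\section{Background and essential definitions}\label{sec:bg}

\subsection{Flipped Huber mechanism}
\begin{definition}[\cite{mk}]
For $\alpha,\gamma>0$, the distribution $\FH(\alpha,\gamma^2)$ has density proportional to $\exp(-\rho_\alpha(t)/\gamma^2)$, where $\rho_\alpha(t)=\alpha|t|$ for $|t|\le\alpha$ and $\rho_\alpha(t)=(t^2+\alpha^2)/2$ otherwise. On a dataset $\mathcal D$ and a query $f$ with values in $\mathbb R^K$, the flipped Huber mechanism returns $f(\mathcal D)+\bT$, where $\bT$ has i.i.d.\ $\FH(\alpha,\gamma^2)$ coordinates.
\end{definition}
With $b=\alpha/\gamma$, the Fisher information of this location family is
\begin{equation}\label{eq:fisher}
\mathcal I_{\FH}=\frac1{\gamma^2}\left[1+\frac{2b\,e^{b^2/2}-\frac4b\sinh(b^2/2)}{\omega}\right],
\qquad \omega=2\sqrt{2\pi}\,Q(b)+\frac4b\sinh(b^2/2).
\end{equation}

\subsection{Privacy profiles}
Let $\bd$ be the difference of the query values on two neighbouring datasets. The privacy loss is $\zeta_{\bd}(\mathbf t)=\gamma^{-2}\sum_i(\rho_\alpha(t_i+d_i)-\rho_\alpha(t_i))$. For $\epsilon\ge0$, the least $\delta$ that this pair permits is
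\begin{equation}\label{eq:profile}
\delta_{\bd}(\epsilon)=\sup_{\mathcal E}\big(\PP\{\bT+\bd\in\mathcal E\}-e^\epsilon\,\PP\{\bT\in\mathcal E\}\big)=\E\big[1-e^{\epsilon-\zeta_{\bd}(\bT)}\big]_+ .
\end{equation}
Given positive bounds $\Delta,\Delta_1,\Delta_2$ on the $\ell_\infty$-, $\ell_1$- and $\ell_2$-sensitivities, put
\[
\dK(\epsilon)=\sup\big\{\delta_{\bd}(\epsilon):\ \bd\in\mathbb R^K,\ \norm{\bd}_\infty\le\Delta,\ \norm{\bd}_1\le\Delta_1,\ \norm{\bd}_2\le\Delta_2\big\}.
\]
Every such $\bd$ arises from a query with the two values $\mathbf 0$ and $\bd$. Hence the mechanism is $(\epsilon,\delta)$-DP for all queries obeying these bounds exactly when $\dK(\epsilon)\le\delta$. If only $\Delta_2$ is given, we take $\Delta=\Delta_2$ and $\Delta_1=\sqrt K\Delta_2$.

The left side of \eqref{eq:main} is the Gaussian privacy profile \cite{balle}, which we denote by $\dG(\epsilon;\mu)$. It increases with $\mu$. With $t_\pm=\epsilon/\mu\pm\mu/2$,
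\begin{equation}\label{eq:gauss}
\dG(\epsilon;\mu)=\E\big[1-e^{-\mu(Z-t_-)}\big]_+
=\int_{t_-}^\infty\mu e^{-\mu(x-t_-)}Q(x)\dd x
=\int_{t_-}^{t_+}\Psi_1(x)\,e^{(x^2-t_-^2)/2}\dd x .
\end{equation}
The last form follows from $(Q/\phi)'=-\Psi_1/\phi$ and $t_+^2-t_-^2=2\epsilon$.

\subsection{The known sufficient condition}\label{sec:known}
Let $\mathcal R_u(\alpha)=\alpha^2-[\alpha-u]_+^2$, $\nu=\Delta_2/\gamma$ and $\xi_0=K\mathcal R_\Delta(\alpha)/(2\gamma^2)$. Theorem 8 of \cite{mk} states that $(\epsilon,\delta)$-DP holds if $\epsilon\ge\xi_0+\nu^2/2$ and
\begin{equation}\label{eq:old}
Q\!\left(\frac{\epsilon-\xi_0}{\nu}-\frac\nu2\right)-e^\epsilon Q\!\left(\frac{\epsilon+\xi_0}{\nu}+\frac\nu2+\frac{\vartheta\Delta_1}{\gamma\Delta_2}\right)\le\delta,
\end{equation}
where $\vartheta=\gamma Q^{-1}(\omega^{-1}\sqrt{\pi/2})\ge0$. When $K>2\epsilon/b^2$, the first requirement rules out $\alpha\le\Delta$. Then $\mathcal R_\Delta(\alpha)\ge\alpha\Delta$, so $\gamma\ge bK\Delta/(2\epsilon)$. The sensitivities of any query satisfy $K\Delta\ge\sqrt K\Delta_2$, which gives the growth mentioned in the introduction.

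\section{Features of the flipped Huber score}\label{sec:score}

Rescaling the output does not affect privacy, so all proofs take $\gamma=1$ and $\alpha=b$. We abbreviate $\rho=\rho_b$ and $I=\mathcal I_{\FH}$. The potential and the density of $T\sim\FH(b,1)$ can be written as
\begin{equation}\label{eq:density}
\rho(t)=\tfrac12\big(t^2+b^2-[b-|t|]_+^2\big),\qquad g(t)=c\,\phi(t)\,e^{[b-|t|]_+^2/2},
\end{equation}
where $c=\sqrt{2\pi}/\omega\in[e^{-b^2/2},1]$. Let $g_0=g(0)$. Since $g(t)\le g_0e^{-b|t|}$, we have $g_0\ge b/2$.

The \emph{score} is $Y=\rho'(T)=\operatorname{sgn}(T)(|T|\vee b)$. It has density $c\phi$ on $\{|y|>b\}$ and an atom of mass $q=g_0(1-e^{-b^2})/b$ at each of $\pm b$. Direct integration gives $\E[Y]_+=g_0$ and
\begin{equation}\label{eq:I}
I=\E Y^2=1+\frac{2g_0}{b}\big(b^2-1+e^{-b^2}\big)\ \ge\ 1\vee b^2 .
\end{equation}
We measure the failure of Gaussian integration by parts for $Y$ by
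\[
w(y)=\E\Big(I\,[Y-y]_+-\tfrac12Y[Y-y]_+^2\Big),
\]
and we set $M(\theta)=\E e^{\theta Y}$ and $\widehat w(\theta)=\int e^{\theta y}w(y)\dd y$. The inequality $w\ge0$ says that $Y$ dominates its zero-bias transform \cite{zerobias} in the convex order. Orderings of this kind are known to imply sub-Gaussianity; see \cite{joly}.

\begin{lemma}\label{lem:score}
We have $w=w_1+w_2\ge0$, where
\begin{equation}\label{eq:w}
w_1(y)=\tfrac12g_0\,[b^2-y^2]_+,\qquad w_2(y)=c\,(I-1)\,\Psi_1(|y|\vee b).
\end{equation}
Moreover, $r(\theta)=M(\theta)e^{-I\theta^2/2}$ and $\widehat w(\theta)e^{-I\theta^2/2}$ are non-increasing on $[0,\infty)$. In particular, $r\le1$.
\end{lemma}
\begin{proof}
By the symmetry of $Y$, $w(y)-w(-y)=\E\big(I(Y-y)-\frac12Y(Y-y)^2\big)=0$. For $y\ge b$, the identity $\frac12\E\big(Z[Z-y]_+^2\big)=\Psi_1(y)$ gives $w(y)=c(I-1)\Psi_1(y)$. On $(-b,b)$, where $Y$ has no mass, $w''=-\E[Y]_+=-g_0$. As $w$ is even and continuous, \eqref{eq:w} follows.

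For $\theta>0$,
\begin{equation}\label{eq:laplace}
\int e^{\theta y}\,\frac{[z-y]_+^k}{k!}\dd y=\frac{e^{\theta z}}{\theta^{k+1}} .
\end{equation}
Hence $\theta^3\widehat w(\theta)=I\theta M(\theta)-M'(\theta)$, that is, $r'(\theta)=-\theta^3\widehat w(\theta)e^{-I\theta^2/2}\le0$.

Next, $w(y)e^{y^2/(2I)}$ is non-increasing for $y\ge0$. On $(0,b)$, its derivative has the sign of $w(y)-Ig_0$, and $w(y)\le w(0)\le I\,\E[Y]_+=Ig_0$. On $(b,\infty)$, the claim holds because $\Psi_1/\phi$ decreases and $I\ge1$. This even function is therefore a mixture of indicators of symmetric intervals. Now
\[
\widehat w(\theta)e^{-I\theta^2/2}=\int w(y)e^{y^2/(2I)}\,e^{-(y-I\theta)^2/(2I)}\dd y,
\]
and the Gaussian mass of a symmetric interval decreases as the mean moves away from zero.
\end{proof}

\section{Theoretical analysis}\label{sec:theory}

We first bound the privacy profile in terms of a weighted sum of scores, and then compare that sum with a Gaussian variable. The lower bound and the dimension-dependent bound come next, and the last subsection assembles the theorem.

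\subsection{Reduction to a sum of scores}
Fix $\bd\ne\mathbf0$. Changing signs, permuting coordinates and deleting zero coordinates leave $\delta_{\bd}$ unchanged, so we assume $d_1\ge\dots\ge d_K>0$. Let $\mu_{\bd}=\sqrt I\norm{\bd}_2$, $a_i=d_i/\mu_{\bd}$ and $Y_i=\rho'(T_i)$. Then $I\sum_ia_i^2=1$. Define
\[
S=\sum_{i=1}^Ka_iY_i,\qquad S_i=S-a_iY_i,\qquad m_k(x)=\frac{\E[S-x]_+^k}{k!}.
\]
The next proof differentiates along the segment joining the two query values, an idea familiar from shift Harnack inequalities \cite{wang}. By \eqref{eq:gauss}, the resulting bound is exact for Gaussian noise.

\begin{lemma}\label{lem:path}
With $t_\pm=\epsilon/\mu_{\bd}\pm\mu_{\bd}/2$, we have
$\displaystyle\delta_{\bd}(\epsilon)\le\int_{t_-}^{t_+}m_1(x)\,e^{(x^2-t_-^2)/2}\dd x$.
\end{lemma}
\begin{proof}
Fix an event $\mathcal E$ and let $p(\tau)=\PP\{\bT+\tau\bd\in\mathcal E\}$. The density of $\bT$ is Lipschitz with an integrable gradient. By Fubini's theorem, $p$ is absolutely continuous, and for almost every $\tau$ and every real $x$,
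\[
p'(\tau)=\mu_{\bd}\,\E\big(S\,\mathbf 1\{\bT+\tau\bd\in\mathcal E\}\big)\le\mu_{\bd}\big(x\,p(\tau)+m_1(x)\big).
\]
Choose $x=x_\tau=t_+-\mu_{\bd}\tau$, and let $J(\tau)=e^{(x_\tau^2-t_-^2)/2}$. Since $J'=-\mu_{\bd}x_\tau J$, we get $(Jp)'\le\mu_{\bd}\,m_1(x_\tau)J$. Integrate over $[0,1]$, using $J(0)=e^\epsilon$ and $J(1)=1$.
\end{proof}

\subsection{Comparison with the Gaussian}
Consider the analogue of $w$ for the sum,
\begin{equation}\label{eq:ode}
D(x)=\E\Big([S-x]_+-\tfrac12S[S-x]_+^2\Big)=m_3''(x)+x\,m_3'(x)-3m_3(x).
\end{equation}
Write $1=\sum_iIa_i^2$ in the first term and $S=\sum_ia_iY_i$ in the second. Conditioning on $S_i$ gives
\begin{equation}\label{eq:D}
D=\sum_iD_i,\qquad D_i(x)=a_i^3\,\E\,w\!\left(\frac{x-S_i}{a_i}\right)\ge0 .
\end{equation}
For $s\ge0$, let $R(s)=e^{-s^2/2}\,\E e^{sS}=\prod_ir(a_is)$ and $H=\sum_iH_i$, where
\begin{equation}\label{eq:H}
H_i(s)=e^{-s^2/2}\int e^{sy}D_i(y)\dd y=a_i^4\,\widehat w(a_is)e^{-Ia_i^2s^2/2}\prod_{j\ne i}r(a_js).
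\end{equation}
By Lemma \ref{lem:score}, both $R$ and $H$ are non-increasing.

\begin{lemma}\label{lem:wronski}
The ratio $h=m_3/\Psi_3$ is non-increasing and at most $1$. Moreover, for every real $x$,
\begin{equation}\label{eq:balance}
m_1(x)-\Psi_1(x)\le D(x)-\Psi_1(x)\int_0^\infty s^3e^{-s^2/2}\int_{-\infty}^xe^{sy}D(y)\dd y\dd s .
\end{equation}
\end{lemma}
\begin{proof}
Write $m=m_3$, $\Psi=\Psi_3$ and $\widetilde\Psi(x)=\Psi_3(-x)$. Both $\Psi$ and $\widetilde\Psi$ solve $f''+xf'-3f=0$. Put
\[
A=\frac{m'\Psi-m\Psi'}{\phi},\qquad B=\frac{m'\widetilde\Psi-m\widetilde\Psi'}{\phi}.
\]
By \eqref{eq:ode}, $A'=D\Psi/\phi\ge0$ and $B'=D\widetilde\Psi/\phi$. As $x\to\infty$, $m$ and $m'$ vanish while $\Psi/\phi$ and $\Psi'/\phi$ stay bounded. Thus $A(\infty)=0$, so $A\le0$ and $h'\le0$. As $x\to-\infty$, we have $m\sim\Psi\sim|x|^3/6$ and $m'=O(x^2)$. This gives $h(-\infty)=1$ and, by the asymptotics of $\Psi_k/\phi$, also $B(-\infty)=-1/6$.

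The same computation with $Z$ in place of $S$ shows that $\widetilde\Psi'\Psi-\Psi'\widetilde\Psi=\phi/6$. Solving the definitions of $A$ and $B$ for $m$ and $m'$ therefore gives $m=6A\widetilde\Psi-6B\Psi$ and $m'=6A\widetilde\Psi'-6B\Psi'$. Substituting in \eqref{eq:ode},
\[
m_1=m''=D+6A\widetilde\Psi''-6B\Psi''\le D-6B\Psi_1,
\]
because $A\le0$ and $\widetilde\Psi''>0$. Finally, $-6B(x)=1-\int_{-\infty}^x6D\widetilde\Psi/\phi$, and $6\widetilde\Psi(y)/\phi(y)=\int_0^\infty s^3e^{sy-s^2/2}\dd s$ by \eqref{eq:Psi}.
\end{proof}

\subsubsection{A bound at every threshold}
We pass from third to first moments by the technique of Pinelis \cite{pinelis}, keeping track of the factor $h$.

\begin{lemma}\label{lem:all}
For every real $x$, $m_1(x)\le\frac{2e^2}{9}\Psi_1(x)$. If $x\ge2$ and $R(x/2)\le\frac14$, then $m_1(x)\le\Psi_1(x)$.
\end{lemma}
\begin{proof}
Let $\lambda=Q(x)/\Psi_1(x)$ and $z=x-2/\lambda$. Log-concavity gives $\Psi_1(y)\le\Psi_1(x)e^{-\lambda(y-x)}$ for all $y$. Therefore
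\[
\Psi_3(z)=\int_z^\infty(y-z)\Psi_1(y)\dd y\le e^2\lambda^{-2}\Psi_1(x).
\]
Also $[y-x]_+\le\frac{\lambda^2}{27}[y-z]_+^3$ for all $y$, with tangency at $y=z+3/\lambda$. Hence
\begin{equation}\label{eq:pinelis}
m_1(x)\le\tfrac29\lambda^2m_3(z)\le\tfrac{2e^2}{9}\,h(z)\,\Psi_1(x),
\end{equation}
and the first claim follows from $h\le1$.

For $s>0$, \eqref{eq:laplace} gives $R(s)=\int h(y)\,s^4e^{sy-s^2/2}\Psi_3(y)\dd y$. The weight multiplying $h$ is the density of $s+Z-\Gamma$, where $\Gamma$ is an independent gamma variable of shape $4$ and rate $s$. It puts mass at least $\frac12$ below $s$, so $h(s)\le2R(s)$. If $x\ge2$, then $\Psi_1(x)\le Q(x)/x$ gives $\lambda\ge x$ and thus $z\ge x/2$. Under the stated hypothesis, $h(z)\le2R(x/2)\le\frac12$. Now use \eqref{eq:pinelis} and $e^2<9$.
\end{proof}

\subsubsection{Removing the constant}
It remains to treat sums for which $R(x/2)>\frac14$. For these, the positive term in \eqref{eq:balance} is controlled by the following estimate, proved in the Appendix.

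\begin{lemma}\label{lem:local}
There is an absolute constant $C_1\ge1$ such that $D(x)\le C_1\phi(x)H(x)$ whenever $x\ge16$ and $R(x/2)>\frac14$.
\end{lemma}

\begin{proposition}\label{prop:tail}
Let $t_0=16\sqrt{C_1}$. For all $b$, $K$ and $\bd$, we have $m_1(x)\le\Psi_1(x)$ for every $x\ge t_0$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:all}, we may assume $R(x/2)>\frac14$. Let $0\le s\le x/2$. For $y\ge x$ we have $e^{sy}\le e^{(s-x)x}e^{xy}$. Since $H$ is non-increasing,
\[
e^{-s^2/2}\int_{-\infty}^xe^{sy}D(y)\dd y\ \ge\ H(s)-e^{-(x-s)^2/2}H(x)\ \ge\ \tfrac12H(x).
\]
The double integral in \eqref{eq:balance} is thus at least $x^4H(x)/128$. By \eqref{eq:Psi}, $\Psi_1(x)/\phi(x)\ge x^{-2}-3x^{-4}\ge1/(2x^2)$. Lemma \ref{lem:local} now gives
\[
m_1(x)-\Psi_1(x)\le\big(C_1-x^2/256\big)\phi(x)H(x)\le0 .\qedhere
\]
\end{proof}

\subsection{Lower bounding the privacy profile}
The Gaussian limit in the next lemma is the one found in \cite{gdp,dsz}. We need it with a relative error that is uniform in $b$, and we use Cram\'er's theorem in the following form. Let $W$ be the standardized sum of $K$ i.i.d.\ variables whose standardized version $X$ satisfies $\E e^{2|X|}\le C_0$. Then
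\begin{equation}\label{eq:cramer}
\PP\{W>x\}\ge Q(x)\big(1-C(1+|x|)^3/\sqrt K\big)\qquad\text{for all real }x,
\end{equation}
where $C$ depends only on $C_0$. For $0\le x\le K^{1/6}$, see \cite[Chapter VIII]{petrov} and \cite{cfs}. For $x<0$ this is the Berry--Esseen bound, and for $x>K^{1/6}$ it is vacuous.

\begin{lemma}\label{lem:lower}
Let $\bd=(u,\dots,u)$, $\mu=\mu_{\bd}$ and $t_\pm=\epsilon/\mu\pm\mu/2$. For an absolute constant $C_2$,
\[
\delta_{\bd}(\epsilon)\ge\big(1-C_2(1+t_+)^3/\sqrt K\big)\,\dG(\epsilon;\mu).
\]
\end{lemma}
\begin{proof}
Let $v=u\sqrt I=\mu/\sqrt K$. Since $\mu\le2t_+$, the claim is vacuous unless $v$ is below a small absolute constant, which we assume. By \eqref{eq:I} and $2g_0=\E|Y|\le\sqrt I$, each of $u$, $bu$ and $g_0u$ is at most $v$.

The loss of one coordinate is $L=\rho(T+u)-\rho(T)$. The function $\rho'$ is non-decreasing, and it is $1$-Lipschitz apart from a jump of size $2b$ at zero. Hence
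\[
|L|\le v\big(1+|Y|/\sqrt I\big),\qquad 0\le L-uY\le \tfrac12u^2+2bu\,\mathbf 1\{-u\le T\le0\}.
\]
The event in the indicator has probability at most $v$, and on it $u|Y|\le v$. Thus $\E L^2=v^2+O(v^3)$. By Lemma \ref{lem:score}, every fixed exponential moment of $|L|/v$ is bounded by an absolute constant. Expanding $\E e^{-L}=1$ then gives $\E L=v^2/2+O(v^3)$.

Consequently, $\zeta_{\bd}(\bT)$ has mean $\frac12\mu^2(1+O(v))$ and variance $\mu^2(1+O(v))$. The level $\mu^2/2+\mu x$ corresponds to the standardized level $x+O(v(|x|+\mu))$. From \eqref{eq:cramer} and $|(\log Q)'(y)|\le1+|y|$, we obtain, for an absolute $C$ and all real $x$,
\begin{equation}\label{eq:losstail}
\PP\{\zeta_{\bd}(\bT)>\mu^2/2+\mu x\}\ge Q(x)\big(1-C(1+|x|+\mu)^3/\sqrt K\big).
\end{equation}
Integrate \eqref{eq:losstail} against $\mu e^{-\mu(x-t_-)}$ over $x\ge t_-$. By \eqref{eq:profile}, the left side becomes $\delta_{\bd}(\epsilon)$. By \eqref{eq:gauss}, it remains to bound the mean of $(1+|x|+\mu)^3$ under the density proportional to $e^{-\mu x}Q(x)$ on $[t_-,\infty)$. For $x\ge[t_-]_+$, this density has logarithmic derivative below $-\frac12$. As $|t_-|\le t_+$ and $\mu\le2t_+$, the mean is $\lesssim(1+t_+)^3$.
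\end{proof}

\subsection{Sufficient condition in low dimensions}
When $K$ or $\Delta_1$ is small, it pays to keep the dependence on them. We refine the affine bound on the privacy loss from \cite{mk}.

\begin{lemma}\label{lem:low}
Let $\bar\Delta=\min(\Delta,\Delta_1/K,\Delta_2/\sqrt K)$ and $\xi=K\mathcal R_{\bar\Delta}(\alpha)/(2\gamma^2)$. If $\epsilon\ge\xi+\nu^2/2$, then $\dK(\epsilon)\le\dG(\epsilon-\xi;\nu)$. Moreover, $\xi\le\xi_0$, and if $\epsilon\ge\xi_0+\nu^2/2$, this bound is strictly smaller than the left side of \eqref{eq:old}.
\end{lemma}
\begin{proof}
For $z=[b-|t|]_+$, we have $[b-|t+d|]_+\ge[z-|d|]_+$ and $z^2-[z-|d|]_+^2\le\mathcal R_{|d|}(b)$. The map $u\mapsto\mathcal R_u(b)$ is concave and non-decreasing, and $\norm{\bd}_1/K\le\bar\Delta$. Thus \eqref{eq:density} gives
\[
\zeta_{\bd}(\bT)\le\bT^\top\bd+\tfrac12\norm{\bd}_2^2+\tfrac12\sum_i\mathcal R_{|d_i|}(b)\le\bT^\top\bd+\tfrac12\nu^2+\xi .
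\]
Since $g/\phi$ is non-increasing in $|t|$, we have $\PP\{|T|>x\}\le\PP\{|Z|>x\}$ for all $x\ge0$. Birnbaum's lemma \cite{birnbaum} states that this ordering is preserved by sums of independent variables with symmetric unimodal densities. Hence $\PP\{\bT^\top\bd>x\}\le\PP\{\nu Z>x\}$ for $x\ge0$. The function $x\mapsto[1-e^{\epsilon-\xi-\nu^2/2-x}]_+$ is non-decreasing and vanishes for $x\le0$. So \eqref{eq:profile} and \eqref{eq:gauss} give the first claim.

For the comparison, $\bar\Delta\le\Delta$ gives $\xi\le\xi_0$, and so $\dG(\epsilon-\xi;\nu)\le\dG(\epsilon-\xi_0;\nu)$. Put $x=\epsilon/\nu+\nu/2$ and $y=\xi_0/\nu>0$. Since $\phi(s)/Q(s)>s$,
\[
\log Q(x-y)-\log Q(x+y)>2xy\ge\xi_0 .
\]
Thus the term $e^{\epsilon-\xi_0}Q(x-y)$ subtracted in $\dG(\epsilon-\xi_0;\nu)$ exceeds $e^\epsilon Q(x+y)$, which is at least the term subtracted in \eqref{eq:old}. The leading terms of the two expressions coincide.
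\end{proof}

\begin{remark}
Lemma \ref{lem:low} also gives an independent proof of \cite[Theorem 8]{mk}. This is useful because the derivation there deduces the tail bound $Q(x/\sigma)$ from sub-Gaussianity with proxy variance $\sigma^2$, an implication that fails for a random sign.
\end{remark}

\subsection{Overall necessary and sufficient condition}

\begin{theorem}\label{thm:main}
There are absolute constants $t_0$ and $C_2$ such that the following hold for all $K\ge1$, $\alpha,\gamma>0$ and $\epsilon\ge0$. Let $\mu=\Delta_2\sqrt{\mathcal I_{\FH}}$ and $t_\pm=\epsilon/\mu\pm\mu/2$.
\begin{enumerate}[label=(\roman*)]
\item We always have $\dK(\epsilon)\le\frac{2e^2}{9}\,\dG(\epsilon;\mu)$.
\item If $t_-\ge t_0$, then $\dK(\epsilon)\le\dG(\epsilon;\mu)$.
\item If $\Delta\ge\Delta_2/\sqrt K$ and $\Delta_1\ge\sqrt K\Delta_2$, then
$\dK(\epsilon)\ge\big(1-C_2(1+t_+)^3/\sqrt K\big)\,\dG(\epsilon;\mu)$.
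\item If $\epsilon\ge\xi+\Delta_2^2/(2\gamma^2)$, with $\xi$ as in Lemma \ref{lem:low}, then $\dK(\epsilon)\le\dG(\epsilon-\xi;\Delta_2/\gamma)$. This bound applies whenever \cite[Theorem 8]{mk} does, and it is then strictly smaller.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $0<\norm{\bd}_2\le\Delta_2$. Then $\mu_{\bd}\le\mu$, so $\dG(\epsilon;\mu_{\bd})\le\dG(\epsilon;\mu)$ and $\epsilon/\mu_{\bd}-\mu_{\bd}/2\ge t_-$. Insert Lemma \ref{lem:all} into Lemma \ref{lem:path} and use the last form in \eqref{eq:gauss} to obtain (i). Inserting Proposition \ref{prop:tail} instead gives (ii). Under the hypothesis of (iii), the vector with all coordinates equal to $\Delta_2/\sqrt K$ obeys the three sensitivity bounds, so Lemma \ref{lem:lower} applies. Part (iv) is Lemma \ref{lem:low}.
\end{proof}

The hypothesis of (iii) holds when only $\Delta_2$ is known. It also holds in the setting $\Delta_2=\sqrt K\Delta$, $\Delta_1=K\Delta$ of the simulations in \cite{mk}.

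\begin{corollary}\label{cor:iff}
Let $\delta_0=Q(t_0+1)/(2t_0+2)$ and $\delta\le\delta_0(\epsilon\wedge1)$. The flipped Huber mechanism is $(\epsilon,\delta)$-DP for all queries of $\ell_2$-sensitivity at most $\Delta_2$, in all dimensions, if and only if \eqref{eq:main} holds.
\end{corollary}
\begin{proof}
Necessity, for any $\delta$, follows by letting $K\to\infty$ in (iii). For sufficiency, by (ii) it is enough to show that \eqref{eq:main} implies $t_-\ge t_0$. Suppose $t_-<t_0$. Then $\epsilon=\mu t_-+\mu^2/2$ gives $\epsilon\wedge1\le(t_0+1)(\mu\wedge1)$. By \eqref{eq:gauss},
\[
\dG(\epsilon;\mu)>Q(t_0+1)(1-e^{-\mu})\ge\tfrac12Q(t_0+1)(\mu\wedge1)\ge\delta_0(\epsilon\wedge1)\ge\delta,
\]
which contradicts \eqref{eq:main}.
\end{proof}

\begin{remark}
Some threshold is needed in (ii). For $K=1$, $\epsilon=0$ and $\Delta_2\to0$, the ratio of the two profiles tends to $g_0\sqrt{2\pi/I}$. This tends to $\sqrt{\pi/2}$ as $b\to\infty$, so the constant in (i) cannot be lowered below $1.253$.
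\end{remark}

\section{Application and Discussions}\label{sec:app}

\subsection{Flipped Huber under composition}
A mechanism is $(\xi,\eta)$-zCDP if the R\'enyi divergence of every order $\Lambda>1$ between its outputs on neighbouring datasets is at most $\xi+\Lambda\eta$. Both parameters add under adaptive composition \cite{bun}. The guarantee in \cite{mk} is $(\xi_0,\nu^2/2)$-zCDP, with an offset proportional to $K$. The offset can be removed, and the next result gives the exact cost in the slope.

\begin{theorem}\label{thm:zcdp}
In every dimension, the flipped Huber mechanism is $(0,\mu^2/2)$-zCDP, where $\mu^2=\Delta_2^2\,\mathcal I_{\FH}$. Any pair $(\xi,\eta)$ that is valid in all dimensions at $\ell_2$-sensitivity $\Delta_2$ has $\eta\ge\mu^2/2$.
\end{theorem}
\begin{proof}
We follow the entropy argument for shift Harnack inequalities \cite{wang}. Let $P=\Lambda/(\Lambda-1)$ and $p=p(\tau)=P-(P-1)\tau$. For a positive function $f$ bounded away from $0$ and $\infty$, put $F(\tau)=\E f(\bT+\tau\bd)^{p}$ and $G=f(\bT+\tau\bd)^p/F$. Differentiating as in Lemma \ref{lem:path},
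\[
\frac{\mathrm d}{\mathrm d\tau}\frac{\log F}{p}=-\frac{P-1}{p^2}\,\E(G\log G)+\frac{\mu_{\bd}}{p}\,\E(GS).
\]
Since $R\le1$, the variational inequality for entropy gives $s\,\E(GS)\le\E(G\log G)+s^2/2$ for $s>0$. With $s=p\mu_{\bd}/(P-1)$, the derivative is at most $\mu_{\bd}^2/(2(P-1))$. Integrating over $[0,1]$,
\[
\E f(\bT+\bd)\le e^{(\Lambda-1)\mu^2/2}\big(\E f(\bT)^P\big)^{1/P}.
\]
By duality, the likelihood ratio has $L^\Lambda$-norm at most $e^{(\Lambda-1)\mu^2/2}$. The R\'enyi divergence is therefore at most $\Lambda\mu^2/2$.

For the converse, take equal coordinates $\Delta_2/\sqrt K$. The moment estimates in Lemma \ref{lem:lower} and Lyapunov's theorem show that $\zeta_{\bd}(\bT)$ converges in law to $\mathcal N(\mu^2/2,\mu^2)$. Fatou's lemma applied to $\E e^{(\Lambda-1)\zeta_{\bd}(\bT)}$ gives $\xi+\Lambda\eta\ge\Lambda\mu^2/2$. Let $\Lambda\to\infty$.
\end{proof}

\subsection{Numerical illustration}
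Take $\epsilon=1$, $\delta=10^{-8}$, $\Delta_2=1$ and $\alpha=\gamma$, so that $\mathcal I_{\FH}\approx1.4212/\gamma^2$ by \eqref{eq:fisher}. Theorem \ref{thm:main}(i) certifies $\gamma=6.19$ in every dimension, and (iii) shows that $\gamma=6.07$ is not private for large $K$. The explicit bound thus determines the scale to within $2\%$. In contrast, even with the most favourable value $\Delta=1/\sqrt K$, the restriction $\epsilon\ge\xi_0+\nu^2/2$ of \cite{mk} requires $\gamma\ge\sqrt K$. At $K=10^4$, this is more than $260$ times the variance certified by (i).

\subsection{Discussions}
Let $\alpha,\gamma\to\infty$ with $\gamma^2/\alpha=\beta$ fixed. The noise converges in total variation to Laplace noise of scale $\beta$, and $\mathcal I_{\FH}\to\beta^{-2}$. Hence parts (i)--(iii) and Corollary \ref{cor:iff} hold for the Laplace mechanism with $\mu=\Delta_2/\beta$. In this limit, Proposition \ref{prop:tail} reduces to the non-strict form of Yu's inequality for random signs \cite{yu}.

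Corollary \ref{cor:iff} also gives the exact cost of a sharp centre. Under dimension-free calibration, the least variance of flipped Huber noise of a given shape is that of Gaussian noise multiplied by $\mathcal I_{\FH}\operatorname{Var}(T)$. This factor is the normalized Fisher information of \cite{mk}, and it exceeds one for $\alpha>0$ by the Cram\'er--Rao inequality. Any advantage over Gaussian noise must therefore come from limited dimension or limited $\ell_1$-sensitivity.

The results have two limitations. First, the value of $t_0$ produced by our proof would be large, so practical calibration should use (i) or (iv). Second, \eqref{eq:main} is exactly necessary for a guarantee across all dimensions, but at a fixed $K$ it is necessary only up to the error term in (iii). We do not determine the exact profile for small $K>1$.

\section{Conclusions}\label{sec:conc}
Across all dimensions, the worst-case privacy profile of the flipped Huber mechanism under $\ell_2$-sensitivity is determined by its Fisher information. It equals the corresponding Gaussian profile when $\delta$ is small, and it is always within a factor $2e^2/9$ of it. The best threshold $t_0$ for this family and the worst shift at a fixed $K$ are left for future work.

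\appendix[Proof of Lemma \ref{lem:local}]

Let $\mathcal C(X;\ell)=\sup_z\PP\{z\le X\le z+\ell\}$ be the concentration function. It does not increase when an independent variable is added to $X$. We use Esseen's inequality \cite[Chapter III]{petrov},
\[
\mathcal C(X;\ell)\lesssim\ell\int_{-1/\ell}^{1/\ell}|\E e^{\mathrm ivX}|\dd v .
\]
From \eqref{eq:density}, \eqref{eq:I} and $q\le\frac12$, the parameters have the following sizes:
\begin{align*}
b\le1:&\qquad c\asymp g_0\asymp I\asymp1,\quad q\lesssim b,\quad I-1\asymp b^3;\\
b>1:&\qquad b/2\le g_0\le b,\quad q\asymp1,\quad b^2\le I\le3b^2,\quad I-1\ge b^2/e .
\end{align*}

Call $\theta\ge0$ \emph{admissible} if $b\le1$ or $b\theta\le8$. We always have $M(\theta)\le e^{b\theta}+e^{\theta^2/2}$. If $b>1$ and $b\theta\ge4$, it follows that
\[
r(\theta)\le e^{b\theta-b^2\theta^2/2}+e^{-b^2\theta^2/(2e)}\le e^{-4}+e^{-8/e}<\tfrac14 .
\]
Since $r(a_ix/2)\ge R(x/2)>\frac14$, every $\theta_i=a_ix$ is admissible.

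\subsection{Estimates for one coordinate}
Let $Y^\theta$ have the law of $Y$ reweighted by $e^{\theta y}/M(\theta)$, and let $\chi_\theta$ be its characteristic function. We claim that, for admissible $\theta$ and an absolute constant $c_1>0$,
\begin{align}
\frac{\widehat w(\theta)}{M(\theta)}&\asymp\frac{b^3\vee b^4}{1+I\theta^2},&
\sup_ye^{\theta y}w(y)&\lesssim\frac{\widehat w(\theta)}{b},\label{eq:E1}\\
\mathcal C(Y^\theta;\ell)&\lesssim\frac{\ell}{\sqrt I}\quad(\ell\ge b),&
|\chi_\theta(v)|^2&\le\frac1{1+c_1Iv^2}\quad(|v|\le1/b).\label{eq:E2}
\end{align}

\emph{Case $b>1$.} Here $\theta\le b\theta\le8$, so $M(\theta)\asymp1$ and $I\theta^2\lesssim1$. The function $e^{\theta y}w_1(y)$ has supremum $\asymp b^3$ and integral $\asymp b^4$. Since $w_2\le3b^2\phi$, the supremum and integral of $e^{\theta y}w_2(y)$ are $\lesssim b^2$. This proves \eqref{eq:E1}.

The first bound in \eqref{eq:E2} is trivial, as $\ell/\sqrt I\ge1/\sqrt3$. The atoms of $Y^\theta$ have masses $p_\pm\gtrsim1$, and $|\chi_\theta(v)|^2\le1-4p_+p_-\sin^2(bv)$. This gives the second bound.

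\emph{Case $b\le1$.} Now $M(\theta)\asymp e^{\theta^2/2}$, the lower bound coming from $M(\theta)\ge c\,e^{\theta^2/2}Q(b-\theta)$. Also $\Psi_1(|y|\vee b)\asymp\phi(y)/(1+y^2)$, so
\[
e^{\theta y}w_2(y)\asymp b^3e^{\theta^2/2}\,\frac{\phi(y-\theta)}{1+y^2}.
\]
The ratio of $1+y^2$ and $1+\theta^2$, in either order, is at most $2(1+(y-\theta)^2)$. Hence both the supremum and the integral of $e^{\theta y}w_2(y)$ are $\asymp b^3e^{\theta^2/2}/(1+\theta^2)$. For $e^{\theta y}w_1(y)$, they are $\lesssim b^2e^\theta$ and $\lesssim b^3e^\theta$, respectively. As $e^\theta\lesssim e^{\theta^2/2}/(1+\theta^2)$, we obtain \eqref{eq:E1}, and also
\begin{equation}\label{eq:E3}
\sup_ye^{\theta y}w_2(y)\lesssim\widehat w(\theta)\qquad(b\le1).
\end{equation}

The law of $Y^\theta$ consists of two atoms of total mass $\lesssim b$ and the density $\kappa\,\phi(y-\theta)\mathbf 1\{|y|>b\}$, where $\kappa\asymp1$. Thus $\mathcal C(Y^\theta;\ell)\lesssim b+\ell$. The density has total variation $\lesssim1$, so $|\chi_\theta(v)|\lesssim b+1/|v|\le2/|v|$ for $|v|\le1/b$. The density is also $\gtrsim1$ on $(\theta+1,\theta+2)$, so $1-|\chi_\theta(v)|\gtrsim v^2\wedge1$. Using the former bound for large $|v|$ and the latter for bounded $|v|$ completes \eqref{eq:E2}.

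\subsection{Concentration of the tilted sums}
Let $V_i=I\sum_{j\ge i}a_j^2$, so that $V_1=1$ and $V_{K+1}=0$. Let $s\ge0$ be such that all $a_js$ are admissible. We write $\E_s$ and $\mathcal C_s$ when the $Y_j$ are independent with the laws of $Y^{a_js}$. For $K\ge2$, we claim that
\begin{equation}\label{eq:smallball}
\mathcal C_s(S_i;a_ib)\lesssim\frac{a_ib}{\sqrt{V_{i\vee2}}}\qquad(1\le i\le K).
\end{equation}

Put $\ell=a_ib$. We first prove the bound $\ell/\sqrt{V_{i+1}}$ for $i<K$. If $Ia_{i+1}^2\ge V_{i+1}/2$, apply the first part of \eqref{eq:E2} to coordinate $i+1$, noting that $\ell/a_{i+1}\ge b$. Otherwise, the numbers $n_j=V_{i+1}/(Ia_j^2)$, $j>i$, exceed $2$, and their reciprocals sum to one. For $|v|\le1/\ell$ and $j>i$, we have $|a_jv|\le1/b$. By \eqref{eq:E2} and Bernoulli's inequality,
\[
\prod_{j>i}|\chi_{a_js}(a_jv)|\le\prod_{j>i}\Big(1+\frac{c_1V_{i+1}v^2}{n_j}\Big)^{-1/2}\le\Big(1+\frac{c_1V_{i+1}v^2}{2}\Big)^{-1}.
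\]
Esseen's inequality then gives the bound $\ell/\sqrt{V_{i+1}}$. This settles $i=1$.

For $i\ge2$, the sum $S_i$ contains $a_1Y_1$, and $\ell/a_1\le b$. So we also have $\mathcal C_s(S_i;\ell)\lesssim b/\sqrt I=\ell/\sqrt{Ia_i^2}$. Since $V_i=Ia_i^2+V_{i+1}$, the better of the two bounds gives \eqref{eq:smallball}.

\subsection{Bounding each term}
We now show that
\begin{equation}\label{eq:each}
D_i(x)\lesssim\phi(x)H_i(x)/\sqrt{V_i}\qquad(1\le i\le K).
\end{equation}
Let $U=(x-S_i)/a_i$, so that $e^{-xS_i}=e^{-x^2}e^{\theta_iU}$. Changing measure in \eqref{eq:D} and using \eqref{eq:H},
\begin{equation}\label{eq:tilt}
D_i(x)=e^{-x^2/2}H_i(x)\,\frac{\E_x\big(e^{\theta_iU}w(U)\big)}{a_i\,\widehat w(\theta_i)} .
\end{equation}
Partition the line into intervals of length $b$. The variable $U$ falls in each with probability at most $\mathcal C_x(S_i;a_ib)$. For a unimodal $f\ge0$, the suprema over these intervals sum to at most $3\sup f+b^{-1}\int f$. Both $e^{\theta_iy}w_1(y)$ and $e^{\theta_iy}w_2(y)$ are log-concave, the latter because $\Psi_1(|y|\vee b)=\min(\Psi_1(y),\Psi_1(-y),\Psi_1(b))$. By \eqref{eq:E1}, the fraction in \eqref{eq:tilt} is therefore $\lesssim\mathcal C_x(S_i;a_ib)/(a_ib)$. With \eqref{eq:smallball}, this proves \eqref{eq:each} for $i\ge2$, and for $i=1$ when $V_2\ge\frac18$.

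It remains to treat $i=1$ when $V_2<\frac18$, which includes $K=1$. Then $Ia_1^2>\frac78$. If $b>1$, this gives $ba_1>\frac12$ and $b\theta_1>8$, contrary to admissibility. So $b\le1$, every tilt is admissible, and $1\lesssim a_1\le1$. By \eqref{eq:E3} and \eqref{eq:tilt}, the contribution of $w_2$ to $D_1(x)$ is $\lesssim\phi(x)H_1(x)$.

The contribution of $w_1$ is $\lesssim b^2\,\PP\{|S_1-x|\le a_1b\}$, which is zero if $K=1$. If $K\ge2$, we tilt by $s=(x-1)/V_2$. On the event in question $S_1\ge x-1$, and $\E e^{sS_1}\le e^{V_2s^2/2}$ by Lemma \ref{lem:score}. Hence \eqref{eq:smallball} gives
\[
\PP\{|S_1-x|\le a_1b\}\lesssim\frac{b}{\sqrt{V_2}}\,e^{-(x-1)^2/(2V_2)}\lesssim b\,e^{-4(x-1)^2}\le b\,e^{-x^2}.
\]
On the other hand, $M\ge1$ and $\widehat w(\theta_1)\ge\widehat w(0)\gtrsim b^3$ by symmetry. So \eqref{eq:H} gives $\phi(x)H_1(x)\gtrsim b^3e^{-x^2}$, which completes the proof of \eqref{eq:each}.

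\subsection{Summation}
By \eqref{eq:H} and \eqref{eq:E1},
\[
H_i(x)=R(x)\,a_i^4\,\frac{\widehat w(\theta_i)}{M(\theta_i)}\asymp N\,Ia_i^2\,k_i,\qquad k_i=\frac{a_i^2}{1+Ia_i^2x^2},
\]
where $N=R(x)(b^3\vee b^4)/I$ does not depend on $i$. The weights $Ia_i^2=V_i-V_{i+1}$ sum to one, $k_i$ is non-increasing in $i$, and $V_i^{-1/2}$ is non-decreasing. Chebyshev's sum inequality yields
\[
\sum_i\frac{Ia_i^2k_i}{\sqrt{V_i}}\le\Big(\sum_iIa_i^2k_i\Big)\sum_i\frac{V_i-V_{i+1}}{\sqrt{V_i}}\le2\sum_iIa_i^2k_i,
\]
because $(V_i-V_{i+1})/\sqrt{V_i}\le2(\sqrt{V_i}-\sqrt{V_{i+1}})$. Summing \eqref{eq:each} over $i$ gives $D(x)\lesssim\phi(x)H(x)$. \hfill$\square$

\end{document}
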